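\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}

\title{Range-Dependent Deviated Cyclic Pursuit:\\ Forming and Guiding a Circle Without Knowing the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
This report derives the emergent behavior of $n\ge3$ single integrators in planar cyclic pursuit when the deviation angle depends on the distance to the target. For identical agents we assume, apart from regularity conditions, that the angle lies in $(0,\pi)$ and decreases through $\pi/n$, that the speed is nondecreasing in the distance, and that the distance divided by the sine of the angle is increasing. We prove that almost every initial configuration with all targets in sensing range converges to a rotating regular polygon, and that no target is ever lost. One memoryless law achieves this for every $n$. The proof rests on a Lyapunov function of isoperimetric type and extends to non-identical agents. It also gives almost global convergence, on the region of positive deviation angles and for an explicit range of gains, for the radius control law of Ramirez, Pavone, Frazzoli and Miller. The formation persists under a broadcast velocity that is either weak or shared evenly enough among the agents. For a subclass of laws, started near the formation, we obtain guidance bounds with constants independent of $n$.
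\end{abstract}

\section{Introduction}

The starting point of this work is the report of Segall and Bruckstein \cite{SB} on steering a group of agents in deviated linear cyclic pursuit by a broadcast velocity. There are $n\ge3$ agents, \textbf{their indices are taken modulo $n$}, and the target of agent $i$ is agent $i+1$. We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and denote by $p_i$ the position of agent $i$. The agent measures only $u_i=p_{i+1}-p_i$. The model of \cite{SB} is
\begin{equation}\label{linear}
\dot p_i=e^{-j\theta}u_i+b_i(t)U_c(t),
\end{equation}
where $U_c$ is the broadcast velocity and $b_i\in\{0,1\}$ tells whether agent $i$ detects it. The $n_l=\sum_i b_i$ agents that do are called leaders.

Under (\ref{linear}) a circular formation appears at the critical angle $\theta=\pi/n$. This formation is fragile. The agents must know $n$, and any small error in $\theta$ makes them gather or spiral out. Nothing restores the radius either. The amplitude $z=\frac1n\sum_i p_ie^{-2\pi ji/n}$ of the circular mode obeys
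\[
\dot z=2j\sin(\pi/n)\,z+\Big(\frac1n\sum_i b_ie^{-2\pi ji/n}\Big)U_c(t),
\]
so an arbitrarily weak resonant signal, heard by one agent, disperses the group.

We ask whether memoryless agents with the same sensing can find the critical angle by themselves, from almost any start, and keep the formation while they are steered. We let the deviation angle $\theta_i$ and the speed $s_i$ depend on the distance $d_i=|u_i|$:
\begin{equation}\label{law}
\dot p_i=f_i(u_i)+b_i(t)U_c(t),\qquad f_i(u_i)=s_i(d_i)\,e^{-j\theta_i(d_i)}\frac{u_i}{d_i},\qquad f_i(0)=0 .
\end{equation}
An agent deviates strongly from a close target and heads more directly for a distant one. The agents are points and may pass through each other. They share a sense of rotation, and they need a compass only to interpret $U_c$.

\subsection{Literature survey}

Bruckstein, Cohen and Efrat \cite{BCE} analyzed gathering in direct cyclic pursuit. Pavone and Frazzoli \cite{PF} introduced a common deviation angle and found the critical value $\pi/n$. Segall and Bruckstein added the broadcast control, for direct pursuit in \cite{SB0} and for deviated pursuit in \cite{SB}.

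The work closest to this report is that of Ramirez, Pavone, Frazzoli and Miller \cite{RPFM}. To obtain a prescribed inter-agent distance $\bar d$, they proposed the range-dependent law
\begin{equation}\label{ramirez}
\theta(d)=\frac{\pi}{n}+k_\theta(\bar d-d),\qquad s(d)=d .
\end{equation}
This law uses $n$, and its stability analysis is local. Singh, Schmerling and Pavone \cite{SSP} prove global convergence to regular polygons for a linear law that senses neighbors on both sides, and add a mechanism for size control. Their angles are also tuned to $n$.

For unicycles in cyclic pursuit, Marshall, Broucke and Francis \cite{MBF} determine which regular and star polygons are locally stable, and Galloway, Justh and Krishnaprasad \cite{GJK} characterize the circling equilibria of constant bearing pursuit. Yao, Yao and Hu \cite{YYH1,YYH2} give a unicycle law whose equilibria are circles with generally uneven spacing. For a particular gain they prove local stability of the formations that wind once and instability of the others. Zhao, Wu and Garcia de Marina \cite{ZWG} obtain almost global convergence to a prescribed static formation, using auxiliary phase variables. We know of no earlier proof of almost global convergence to an evenly spaced circle under a memoryless law that senses one neighbor and does not depend on $n$.

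Several of our tools are classical. Polygons inscribed in a circle are the critical points of the signed area at fixed side lengths \cite{KP}, and their Morse indices are given in \cite{PZ}. Lemma \ref{L-iso} is a weighted form of the discrete isoperimetric inequality; see \cite{FTT} for equal weights and \cite{Iz} for a related weighted inequality. Lemma \ref{L-lin} uses the argument behind the inertia theorems \cite{W}. Lemma \ref{L-pert} adapts to circles of relative equilibria an idea of Angeli and Praly \cite{AP}. The main new ingredient is the dissipation identity of Lemma \ref{L-diss}.

\subsection{Overview of the new results}

\subsubsection{Admissible laws and group dynamics}

Agent $i$ has a sensing range $V_i\in(0,\infty]$ and a profile $\theta_i:[0,V_i)\to(0,\pi)$. Put
\begin{equation}\label{radius}
r_i(d)=\frac{d}{2\sin\theta_i(d)} .
\end{equation}
This is the radius of the circle through $p_i$ and $p_{i+1}$ that is tangent at $p_i$ to $f_i(u_i)$. When no argument is shown, $\theta_i,r_i,s_i$ are evaluated at $d_i$.

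\begin{defn}
The law (\ref{law}) is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] Each $\theta_i$ is $C^2$, with $\theta_i'<0$ and $r_i'>0$ on $(0,V_i)$. If $V_i<\infty$, then $\theta_i(d)=O(V_i-d)$ as $d\to V_i$.
\item[(A2)] $s_i(d)=\sigma(r_i(d))$ for a common $C^2$ function $\sigma$ on $[0,\infty)$ with $\sigma(0)=0$, $\sigma'(0)>0$ and $\sigma'\ge0$.
\item[(A3)] $\sum_i\theta_i(V_i^-)<\pi<\sum_i\theta_i(0)$.
\end{itemize}
\end{defn}

\begin{remark}
The condition $r_i'>0$ is automatic where $\theta_i\le\pi/2$. For identical agents, (A2) allows every nondecreasing $C^2$ speed with $s(0)=0<s'(0)$. If the common profile decreases from a value above $\pi/3$ to $0$, then (A3) holds \textbf{for all $n\ge3$ at once}.
\end{remark}

By (A1), $r_i$ is a diffeomorphism of $[0,V_i)$ onto $[0,\infty)$. Let $\vartheta_i=\theta_i\circ r_i^{-1}$ and $\Theta=\sum_i\vartheta_i$. Then $\Theta'<0$ on $(0,\infty)$, and by (A3) there is a unique $\rho>0$ with $\Theta(\rho)=\pi$. Set
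\[
\omega=\sigma(\rho)/\rho,\qquad \alpha_1=0,\qquad \alpha_{i+1}=\alpha_i+2\vartheta_i(\rho).
\]

The \emph{state} $u=(u_1,\dots,u_n)$ lies in $X=\{u\in\mathbb C^n:\sum_iu_i=0\}$. We regard $X$ as a real space, with norm $\|\cdot\|$ and with the inner product induced by $\ip ab=\Re(\bar ab)$. All targets are in range on
\[
\Omega=\{u\in X: d_i<V_i\text{ for all } i\}.
\]
Without input, $\dot u=F(u)$, where $F_i(u)=f_{i+1}(u_{i+1})-f_i(u_i)$. The field $F$ commutes with rotations. It is $C^1$ on $\Omega$, and $C^2$ where no $u_i$ vanishes.

The analysis is based on the $C^2$, rotation invariant function
\begin{equation}\label{E}
\boxed{E(u)=\sum_i\int_0^{d_i}\frac x2\cot\theta_i(x)\,dx-A(u)}
\end{equation}
where $A=\frac12\sum_i\ip{jp_i}{p_{i+1}}$ is the signed area of the polygon of agents. We write $\EE=E-\min_\Omega E$; the minimum exists by Lemma \ref{L-hess}.

A \emph{schedule} consists of measurable functions $b_i(t)$ and a locally bounded measurable $U_c(t)$, chosen independently of the initial state. Put $w_i=(b_i-n_l/n)U_c$. The \emph{imbalance} of the schedule is
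\[
\eta=\sup_{t\ge0,\ 0\le T\le1}\ \max_i\Big|\int_t^{t+T}w_i(s)\,ds\Big| .
\]
Always $\eta\le\sup|U_c|$, but strong signals can have small imbalance too. For example, let $U_c$ be constant, and divide time into rounds of length $T_0$ in each of which all agents lead for equally long. Then $\eta\le2T_0|U_c|$.

\subsubsection{The emergent behavior}

\begin{theorem}[No broadcast]\label{T1}
Let the law be admissible and $U_c=0$. Every solution that starts in $\Omega$ stays in a compact subset of $\Omega$. There is $\lambda>0$ such that, for an open set of initial states of full measure in $\Omega$,
\[
\boxed{p_i(t)=c+\rho\,e^{j(\omega t+\psi_0+\alpha_i)}+O(e^{-\lambda t});\quad i=1,\dots,n}
\]
where $c$ and $\psi_0$ depend on the initial positions. For identical agents the limit is the convex regular $n$-gon whose side $d_*$ solves $\theta(d_*)=\pi/n$.
\end{theorem}

\begin{theorem}[Broadcast guidance]\label{T2}
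Let the law be admissible and let $K\subset\Omega$ be compact. There are $\eta_0,C>0$, depending on the law, on $n$ and on $K$, with the following properties.
\begin{itemize}
\item[(a)] For every schedule with $\eta\le\eta_0$, the solutions that start in $K$ stay in a compact subset of $\Omega$. For almost every initial state in $K$ there are functions $c(t),\psi(t)$ such that
\[
\boxed{p_i=c+\rho\,e^{j(\psi+\alpha_i)}+O(\eta),\quad \dot c=\frac{n_l}{n}U_c+O(\eta),\quad \dot\psi=\omega+O(\eta)}
\]
where each $O(\eta)$ is a term whose modulus has $\limsup_{t\to\infty}$ at most $C\eta$.
\item[(b)] Suppose that the agents are identical, that $U_c$ and the $b_i$ are constant, and that $|U_c|\le\eta_0$. Then, for almost every initial state in $K$, the motion converges to a periodic motion superposed on a translation whose velocity $\bar v$ satisfies $|\bar v-\frac{n_l}{n}U_c|\le C|U_c|^2$.
\end{itemize}
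\end{theorem}

\begin{theorem}[Constants independent of $n$]\label{T3}
Consider identical agents with an admissible law such that $\sigma(r)=\omega r$, $\theta\le\pi/2$, and $\cot\theta(d)/d$ is nondecreasing. Assume that initially $\EE\le(\rho/400)^2$.
\begin{itemize}
\item[(a)] Let the leaders change arbitrarily, and let $\bar U=\sup|U_c|\le3\cdot10^{-5}\,\omega d_*$. Then $\EE\le(\rho/400)^2$ at all times, and
\[
\limsup_{t\to\infty}\ \min_{c,\psi}\ \max_i\frac{|p_i-c-\rho e^{j(\psi+\alpha_i)}|}{\rho}\le 453\,\frac{\bar U}{\omega d_*} .
\]
\item[(b)] Take the cubic law $f_i(u_i)=\frac12(d_i^2-j)u_i$, for which $\cot\theta(d)=d^2$ and $\omega=1$. There are absolute constants $\epsilon_0,C>0$ such that, if $U_c$ and the $b_i$ are constant and $|U_c|\le\epsilon_0\sqrt n$, then for suitable $c(t),\psi(t)$
\begin{gather*}
\limsup_{t\to\infty}\max_i|p_i-c-\rho e^{j(\psi+\alpha_i)}|\le C|U_c|,\\
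\boxed{\limsup_{t\to\infty}\Big|\dot c-\frac{n_l}{n}U_c\Big|\le C\,\frac{|U_c|^2}{\sqrt n}}
\end{gather*}
\end{itemize}
\end{theorem}

\begin{remark}
By Theorem \ref{T1}, almost every solution without input eventually meets the initial condition of Theorem \ref{T3}. For a fixed law $d_*$ increases with $n$, so the signal tolerated in (a) does not shrink as the group grows. The speed $\omega\rho$ of the agents does grow with $n$ in this subclass.
\end{remark}

The theorems are proved in Section \ref{S-deriv} and the appendices. Section \ref{S-ex} applies them to specific laws.

\subsection{Preliminaries - Properties of the function $E$}

Define
\begin{equation}\label{gh}
g_i=\tfrac12(\cot\theta_i-j)u_i=\frac{e^{-j\theta_i}u_i}{2\sin\theta_i},\qquad
h_i=\tfrac12(\cot\theta_i+j)u_i=\frac{e^{j\theta_i}u_i}{2\sin\theta_i}.
\end{equation}
Both have length $r_i$, and $f_i(u_i)=s_ig_i/r_i$ when $u_i\ne0$. The circle described after (\ref{radius}) has center
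\[
c_i=p_i+jg_i=p_{i+1}+jh_i .
\]
Since $\nabla_{p_i}A=-\frac j2(u_{i-1}+u_i)$, the gradient of $E$ with respect to $p_i$ is
\begin{equation}\label{G}
G_i=h_{i-1}-g_i=j(c_i-c_{i-1}).
\end{equation}

For each integer $k$ with $1\le k<\Theta(0)/\pi$, define $\rho_k$ by $\Theta(\rho_k)=k\pi$, and put $\omega_k=\sigma(\rho_k)/\rho_k$. Let $\CC_k$ be the circle of states of the polygons
\begin{equation}\label{Ck}
p_i=\rho_ke^{j\beta_i},\qquad \beta_{i+1}-\beta_i=2\gamma_i,\qquad \gamma_i=\vartheta_i(\rho_k).
\end{equation}
These polygons wind $k$ times around their center, and $\CC_1$ is the formation of Theorem \ref{T1}. Put $\CC_0=\{0\}$ and $\omega_0=0$, and let $\CC$ be the union of all the $\CC_k$.

\begin{lem}\label{L-crit}
The critical set of $E$ is $\CC$. On $\CC_k$ we have $F(u)=j\omega_ku$.
\end{lem}
\begin{proof}
If $G=0$, then by (\ref{G}) all the $c_i$ equal some $c$ and all the $r_i$ equal some $r$. If $r=0$, then $u=0$. Otherwise $h_i=e^{2j\theta_i}g_i$ gives $p_{i+1}-c=e^{2j\vartheta_i(r)}(p_i-c)$, so $\Theta(r)$ is a multiple of $\pi$.

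Conversely, the polygon (\ref{Ck}) has $d_i=2\rho_k\sin\gamma_i=r_i^{-1}(\rho_k)$. Hence $g_i=jp_i=h_{i-1}$ and $f_i(u_i)=j\omega_kp_i$.
\end{proof}

For angles $\gamma_i\in(0,\pi)$, let $Q_\gamma(u)=\frac14\sum_i\cot\gamma_i\,|u_i|^2-A(u)$. This quadratic form is the function $E$ for constant profiles.

\begin{lem}\label{L-iso}
If $\sum_i\gamma_i=\pi$, then $Q_\gamma\ge0$ on $X$, and the zero set of $Q_\gamma$ is a complex line.
\end{lem}
\begin{proof}
We use induction, starting from two vertices, where $X$ is a complex line and $Q_\gamma\equiv0$. For $n\ge3$, delete $p_2$ and give the new side $u_1+u_2$ the angle $\gamma_1+\gamma_2<\pi$. The area decreases by $\frac12\ip{ju_1}{u_2}$. Expanding the squares shows that $Q_\gamma$ decreases by
\[
\frac{\sin\gamma_1\sin\gamma_2}{4\sin(\gamma_1+\gamma_2)}
\left|\frac{e^{j\gamma_1}u_1}{\sin\gamma_1}-\frac{e^{-j\gamma_2}u_2}{\sin\gamma_2}\right|^2 .
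\]
This is nonnegative. For given $u_1+u_2$ it vanishes for exactly one pair $(u_1,u_2)$, which depends complex linearly on $u_1+u_2$.
\end{proof}

Fix $u^*\in\CC_k$ with $k\ge1$, with angles $\gamma_i$ and side lengths $d_i^*$. Then
\begin{equation}\label{split}
E=Q_\gamma+\sum_i\Pi_i(d_i)+\text{const},\qquad
\Pi_i(d)=\int_{d_i^*}^d\frac x2\big(\cot\theta_i(x)-\cot\gamma_i\big)dx .
\end{equation}
Since $\theta_i$ decreases, $\Pi_i>0$ except at $d_i^*$. We write $\delta$ for the differential at $u^*$ in a direction $y$. The Hessian of $E$ at $u^*$ is
\begin{equation}\label{H}
H(y)=2Q_\gamma(y)+\sum_i\kappa_i(\delta d_i)^2,\qquad \kappa_i=-\frac{d_i^*\theta_i'(d_i^*)}{2\sin^2\gamma_i}>0 .
\end{equation}
Differentiating (\ref{radius}) gives
\begin{equation}\label{kappa}
1+\kappa_i\sin2\gamma_i=d_i^*\,r_i'(d_i^*)/\rho_k>0 .
\end{equation}

\begin{lem}\label{L-hess}\
\begin{itemize}
\item[(a)] The sublevel sets of $E$ are compact subsets of $\Omega$, and $E$ attains its minimum exactly on $\CC_1$. At $u^*\in\CC_1$ the Hessian is nonnegative, with kernel $\mathbb Rju^*$.
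\item[(b)] At every point of $\CC_k$ with $k\ne1$, the Hessian takes a negative value.
\end{itemize}
\end{lem}
\begin{proof}
(a) Use (\ref{split}) with $k=1$. We have $\nabla Q_\gamma(u^*)=\nabla E(u^*)=0$, so the zero set in Lemma \ref{L-iso} is $\mathbb Cu^*$. This identifies the minimizers, and by (\ref{H}) it identifies the kernel. Compactness holds because $\Pi_i(d)\to\infty$ as $d\to V_i$. For $V_i=\infty$ the integrand is positive and increasing beyond $d_i^*$. For $V_i<\infty$ it is eventually at least a positive multiple of $1/(V_i-x)$.

(b) The Hessian at $0$ is $2Q_{\theta(0)}$, where $\theta(0)=(\theta_i(0))_i$. For $u^*\in\CC_1$ we have $\theta_i(0)>\gamma_i$, so $Q_{\theta(0)}(u^*)<Q_\gamma(u^*)=0$.

Now let $k\ge2$. Displace the vertices (\ref{Ck}) by $(\xi_i+j\nu_i)e^{j\beta_i}$, with $\xi_i,\nu_i$ real. Direct expansion gives
\begin{align*}
2Q_\gamma&=\sum_i\Big[\tfrac12\cot\gamma_i\big((\xi_{i+1}-\xi_i)^2+(\nu_{i+1}-\nu_i)^2\big)+(\xi_i+\xi_{i+1})(\nu_{i+1}-\nu_i)\Big],\\
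\delta d_i&=(\xi_i+\xi_{i+1})\sin\gamma_i+(\nu_{i+1}-\nu_i)\cos\gamma_i .
\end{align*}
We shall take $\nu_{i+1}-\nu_i=t_i(\xi_i+\xi_{i+1})$. Then
\begin{gather*}
H=\sum_i\Big[\tfrac12\cot\gamma_i\,(\xi_{i+1}-\xi_i)^2+P_i(t_i)(\xi_i+\xi_{i+1})^2\Big],\\
P_i(t)=\tfrac12t^2\cot\gamma_i+t+\kappa_i(\sin\gamma_i+t\cos\gamma_i)^2 .
\end{gather*}
Put $\hat\gamma_i=\gamma_i/k\in(0,\pi/2)$. We can choose $t_i$ with $P_i(t_i)<-\frac12\tan\hat\gamma_i$:
\begin{itemize}
\item if $\gamma_i<\pi/2$, then $P_i(-\tan\gamma_i)=-\frac12\tan\gamma_i$;
\item if $\gamma_i=\pi/2$, then $P_i(t)=t+\kappa_i$;
\item if $\gamma_i>\pi/2$, then the leading coefficient $\frac12\cot\gamma_i\,(1+\kappa_i\sin2\gamma_i)$ is negative, by (\ref{kappa}).
\end{itemize}
Let $\xi_i=\cos(\varphi+\beta_i/k)$, which is $n$-periodic in $i$. The sum $\sum_it_i(\xi_i+\xi_{i+1})$ changes sign when $\varphi$ increases by $\pi$. Choose $\varphi$ so that it vanishes. Then periodic $\nu_i$ exist.

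With $m_i=\varphi+(\beta_i+\gamma_i)/k$ we have
\[
\xi_i+\xi_{i+1}=2\cos\hat\gamma_i\cos m_i,\qquad \xi_{i+1}-\xi_i=-2\sin\hat\gamma_i\sin m_i ,
\]
and these two numbers are not both zero. Since $\cot\gamma_i<\cot\hat\gamma_i$,
\[
H<-\sum_i\sin2\hat\gamma_i\cos2m_i=-\frac12\sum_i\big[\sin2(m_i+\hat\gamma_i)-\sin2(m_i-\hat\gamma_i)\big]=0 .
\]
The last sum telescopes because $m_i+\hat\gamma_i=m_{i+1}-\hat\gamma_{i+1}$.
\end{proof}

\section{Derivation of the Emergent Behavior}\label{S-deriv}

\subsection{Zero input dynamics}

\subsubsection{The dissipation identity}

Pursuit is one-directional, and (\ref{law}) is not the gradient flow of $E$. Nevertheless $E$ never increases.

Where the $u_i$ are nonzero, write $u_i=d_ie^{j\phi_i}$ and let
\[
\varepsilon_i=\arg(g_{i+1}/h_i)=\phi_{i+1}-\phi_i-\theta_i-\theta_{i+1}\pmod{2\pi}.
\]
This is the angle at $p_{i+1}$ between the circles of agents $i$ and $i+1$. In these variables $\dot u=F(u)$ reads
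\begin{equation}\label{polar}
\dot d_i+jd_i\Big(\dot\phi_i-\frac{s_i}{r_i}\Big)=\big(s_{i+1}e^{j\varepsilon_i}-s_i\big)e^{j\theta_i}.
\end{equation}

\begin{lem}\label{L-diss}
Along $\dot u=F(u)$,
\begin{equation}\label{diss}
\boxed{\dot E=-\sum_ir_is_{i+1}(1-\cos\varepsilon_i)-\sum_i\int_{r_i}^{r_{i+1}}\big(\sigma(r_{i+1})-\sigma(x)\big)dx\ \le0}
\end{equation}
where a term of the first sum is $0$ if $r_is_{i+1}=0$. If $E$ is constant on a time interval, then the solution lies in $\CC$.
\end{lem}
\begin{proof}
By (\ref{G}),
\[
\dot E=\sum_i\ip{h_i-g_{i+1}}{f_{i+1}(u_{i+1})}=\sum_is_{i+1}(r_i\cos\varepsilon_i-r_{i+1}).
\]
Adding the telescoping sum $\sum_i\int_{r_i}^{r_{i+1}}\sigma(x)dx=0$ gives the identity. Each integral in (\ref{diss}) is nonnegative because $\sigma$ is nondecreasing, and it vanishes only if $s_i=s_{i+1}$.

Suppose that $\dot E=0$ on an interval and that the solution is not $0$. At each time all speeds then have a common positive value, and all $\varepsilon_i=0$. By (\ref{polar}), $\dot d_i=0$ and $\dot\phi_i=s_i/r_i$. Now $\dot\varepsilon_i=0$ forces $r_i=r_{i+1}$. Hence $h_i=g_{i+1}$, that is, $G=0$.
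\end{proof}

When $\sigma(r)=\omega r$ we have $f_i(u_i)=\omega g_i$. Since $\sum_i|h_i|^2=\sum_i|g_i|^2$, the identity becomes
\begin{equation}\label{diss2}
\dot E=\omega\sum_i\ip{h_{i-1}-g_i}{g_i}=-\frac\omega2\|G\|^2 .
\end{equation}
This computation also holds for constant profiles.

\subsubsection{Stability of the critical formations}

For $u^*\in\CC_k$, the linearization in the rotating frame is $\dot y=Jy$, where $Jy=DF(u^*)y-j\omega_ky$. By rotation symmetry, the tangent space $\mathcal T=\mathbb Rju^*$ lies in the kernels of $J$ and $H$. Let $\bar J$ be the map induced on $X/\mathcal T$.

\begin{lem}\label{L-lin}
If $k=1$, all eigenvalues of $\bar J$ have negative real part. If $k\ne1$, then $J$ has an eigenvalue with positive real part.
\end{lem}
\begin{proof}
Let $k\ge1$. By rotation invariance, $\dot E=\ip{\nabla E}{F(u)-j\omega_ku}$. The second order terms of (\ref{diss}) at $u^*$ therefore show that, along $\dot y=Jy$,
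\begin{equation}\label{dH}
\frac{d}{dt}H(y)=-\rho_k\sigma(\rho_k)\sum_i(\delta\varepsilon_i)^2-\sigma'(\rho_k)\sum_i(\delta r_{i+1}-\delta r_i)^2\le0 .
\end{equation}

Suppose that $\bar J$ has an eigenvalue on the imaginary axis. Then some solution $y(t)\notin\mathcal T$ is periodic or constant modulo $\mathcal T$, and $H(y(t))$ must be constant. By (\ref{dH}), $\delta\varepsilon_i=0$ and $\delta s_{i+1}=\delta s_i$ at all times. Linearizing (\ref{polar}) gives $\frac d{dt}\delta d_i=0$ and $\frac d{dt}\delta\phi_i=\delta(s_i/r_i)$. Consequently
\[
0=\frac d{dt}\delta\varepsilon_i=-\frac{\sigma(\rho_k)}{\rho_k^2}(\delta r_{i+1}-\delta r_i),
\]
and the $\delta r_i$ have a common value $\delta r$. Next, $0=\sum_i\delta\varepsilon_i=-2\Theta'(\rho_k)\delta r$, so $\delta r=0$. Thus all $\delta d_i$ vanish and all $\delta\phi_i$ are equal. This means $y\in\mathcal T$, a contradiction. Hence $\bar J$ is hyperbolic.

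For $k=1$, $H$ is positive definite on $X/\mathcal T$, so (\ref{dH}) excludes growing solutions. For $k\ge2$, if all solutions tended to $0$ modulo $\mathcal T$, then (\ref{dH}) would give $H\ge0$. This contradicts Lemma \ref{L-hess}(b).

For $k=0$ the linearized system is $\dot p_i=\sigma'(0)g_i$, with the constant angles $\theta_i(0)$. Put $Q=Q_{\theta(0)}$. By (\ref{diss2}), $\dot Q=-\frac12\sigma'(0)\|\nabla_pQ\|^2$. Diagonalizing $Q$ shows that this is at most $-\mu|Q|$ for some $\mu>0$. Solutions with $Q<0$ exist by Lemma \ref{L-hess}(b), and they grow exponentially.
\end{proof}

\subsubsection{Almost global convergence}

The passage from these lemmas to a global statement is made in Appendix \ref{App-A}. We include a perturbation that will represent the broadcast. From now on, unless another choice is indicated, $u^*\in\CC_1$ is the state of the polygon $p_i=\rho e^{j\alpha_i}$.

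\begin{lem}\label{L-pert}
There is $\lambda>0$ such that, for each compact $K\subset\Omega$, the following holds with some $a_0,C>0$. Let $a:[0,\infty)\to X$ be continuous with $\|a\|_\infty\le a_0$, and consider
\begin{equation}\label{pert}
\dot x=F(x+a(t))+a(t),\qquad x(0)\in K .
\end{equation}
Then $x$ and $x+a$ stay in a fixed compact subset of $\Omega$. For almost every $x(0)$ there is a $C^1$ function $\psi$, defined for large $t$, with
\[
\|x-e^{j\psi}u^*\|+|\dot\psi-\omega|\le C\|a\|_\infty+O(e^{-\lambda t}).
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $a=0$ and exhaust $\Omega$ by countably many compact sets. For almost every initial state, $\psi=\omega t+\psi_0+O(e^{-\lambda t})$. Hence
\[
\dot p_i=j\omega\rho\,e^{j(\omega t+\psi_0+\alpha_i)}+O(e^{-\lambda t}).
\]
Integration gives the stated formula. The constant $c$ is the same for all agents, since $u-e^{j\psi}u^*\to0$. By Lemma \ref{L-lin} the orbit $\CC_1$ is asymptotically stable, so its basin is open. For identical agents, $\Theta(\rho)=\pi$ says that $\vartheta_i(\rho)=\pi/n$.
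\end{proof}

\subsection{Dynamics induced by the broadcast}

\subsubsection{General schedules}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
Let $\zeta_i(t)=\int_0^te^{s-t}w_i(s)ds$, so that $w_i=\dot\zeta_i+\zeta_i$. If $0\le t_2-t_1\le1$, then
\[
\int_{t_1}^{t_2}e^{s-t_2}w_i(s)\,ds=e^{t_1-t_2}\int_{t_1}^{t_2}w_i+\int_{t_1}^{t_2}e^{s-t_2}\Big(\int_s^{t_2}w_i\Big)ds
\]
has modulus at most $\eta$. Summing over unit intervals gives $|\zeta_i|\le\eta/(1-e^{-1})\le2\eta$.

Put $\tilde p_i=p_i-\zeta_i$ and $a_i=\zeta_{i+1}-\zeta_i$. Then
\[
\dot{\tilde p}_i=f_i(u_i)+\zeta_i+\frac{n_l}{n}U_c ,
\]
so $x=u-a$ solves (\ref{pert}), with $x(0)=u(0)$ and $\|a\|_\infty\le4\sqrt n\,\eta$. Apply Lemma \ref{L-pert} and define $c=\tilde p_1-\rho e^{j\psi}$. The estimates for $p_i$ and $\dot\psi$ follow at once. The estimate for $\dot c$ follows from $f_1(e^{j\psi}u_1^*)=j\omega\rho e^{j\psi}$.
\end{proof}

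\subsubsection{The asymptotic velocity under a constant signal}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Consider $\dot p_i=f_i(u_i)+v_i$ with a constant $v\in\mathbb C^n$. For $v=0$, the orbit $\CC_1$ is an exponentially stable periodic orbit of the state equation, and $F$ is $C^2$ near it. Apply the implicit function theorem to a return map. For small $v$ there is a unique nearby periodic orbit. It depends on $v$ in a $C^2$ manner, and it attracts a fixed neighborhood of $\CC_1$ exponentially, with asymptotic phase. For $v_i=b_iU_c$ and $\eta_0$ small, part (a) shows that almost every solution from $K$ enters this neighborhood.

On the periodic orbit all agents have the same mean velocity $\bar v(v)$, which is a $C^2$ function of $v$. Since the agents are identical, $\bar v$ is invariant under cyclic shifts of $v$. Also $\bar v(v_0,\dots,v_0)=v_0$. Averaging over the shifts gives $D\bar v(0)v=\frac1n\sum_iv_i$, and Taylor's formula completes the proof.
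\end{proof}

\subsubsection{Estimates independent of the number of agents}

Here the law is as in Theorem \ref{T3}. Put $\gamma=\pi/n$ and $\tau=\cot\gamma$. By (\ref{split}), $\EE=Q+\sum_i\Pi(d_i)$, where $Q$ is the form $Q_\gamma$ with all angles equal to $\gamma$.

\begin{lem}\label{L-PL}
Let $\hat u$ be a point of $\CC_1$ nearest to $u\in\Omega$, and let $y=u-\hat u$.
\begin{itemize}
\item[(a)] $\tau\|y\|^2\le24\EE$. Moreover, some polygon $\hat p$ with state $\hat u$ satisfies $\max_i|p_i-\hat p_i|\le6\sqrt\EE$.
\item[(b)] If $\EE\le(\rho/350)^2$, then $\EE\le144\,n\|G\|^2$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Let $u^{(l)}$ be the component of $u$ along $(e^{2jl\gamma i})_i$, and let $u^\perp=u-u^{(1)}$. Since $\tau-\cot2\gamma=1/\sin2\gamma\ge\tau/2$,
\begin{equation}\label{fourier}
Q=\frac14\sum_{l=1}^{n-1}(\tau-\cot l\gamma)\|u^{(l)}\|^2\ge\frac\tau8\|u^\perp\|^2 .
\end{equation}
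Monotonicity of $\cot\theta(d)/d$ gives
\[
\Pi(d)\ge\frac{\tau}{2d_*}\int_{d_*}^dx(x-d_*)dx\ge\frac\tau{12}(d-d_*)^2 .
\]
We have $u^{(1)}=\mu\hat u$ with $\mu\ge0$, and $|\mu-1|d_*\le|d_i-d_*|+|u_i^\perp|$ for each $i$. Hence
\[
\|y\|^2\le2\sum_i(d_i-d_*)^2+3\|u^\perp\|^2\le24\EE/\tau .
\]
Choose $\hat p_1=p_1$ and put $z=p-\hat p$. There are two ways around the ring, so $|z_i|\le\frac12\sum_l|y_l|\le\sqrt{6n\EE/\tau}$. Finally $n/\tau\le3\sqrt3<6$.

(b) Let $\Delta=\sum_i|G_i|\le\sqrt n\|G\|$. It suffices to prove $\sqrt\EE\le12\Delta$. Put $\ell_i=\frac12(\cot\theta(d_i)-\tau)$.

Suppose first that $\ell_i\ge-\tau/24$ for all $i$. Since $\hat u$ is in the kernel of $Q$,
\[
\ip Gz=2Q(u)+\frac12\sum_i\ell_i(d_i^2-d_*^2)+\frac12\sum_i\ell_i|y_i|^2 .
\]
Monotonicity of $\theta$ gives $\frac12\ell_i(d_i^2-d_*^2)\ge\Pi(d_i)$. By (a), the last term is at least $-\EE/2$. Thus $\EE/2\le\ip Gz\le6\Delta\sqrt\EE$.

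Suppose next that $\ell_m<-\tau/24$ for some $m$. Then $d_m<d_*$ and $0\le\cot\theta(d_m)<\frac{11}{12}\tau$. Since $\cos\gamma\ge\frac12$,
\[
\frac{r_m^2}{\rho^2}\le\frac{1+\frac{121}{144}\tau^2}{1+\tau^2}=1-\frac{23}{144}\cos^2\gamma<0.98^2 .
\]
By (\ref{G}), both $|c_i-c_m|$ and $|r_i-r_m|$ are at most $\Delta/2$. Hence $\hat p$ lies in the disc of radius $0.98\rho+\Delta+6\sqrt\EE$ about $c_m$. A regular polygon of radius $\rho$ fits in no disc of smaller radius. Therefore $\Delta\ge\rho/50-6\sqrt\EE\ge\sqrt\EE$.
\end{proof}

Suppose that $\dot p_i=\omega g_i+v+N_i$, where $v$ is common to all agents. Use $\sum_iG_i=0$, (\ref{diss2}) and Lemma \ref{L-PL}(b). As long as $\EE\le(\rho/350)^2$,
\begin{equation}\label{ISS}
\dot\EE=-\frac\omega2\|G\|^2+\ip GN\le-\frac\omega4\|G\|^2+\frac{\|N\|^2}{\omega}\le-\frac{\omega\,\EE}{576\,n}+\frac{\|N\|^2}{\omega}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
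Take $N=w$. Then $\|w\|^2=\frac{n_l(n-n_l)}{n}|U_c|^2\le n\bar U^2/4$, and (\ref{ISS}) gives
\[
\dot\EE\le-\frac{\omega}{576\,n}\Big(\EE-\big(12n\bar U/\omega\big)^2\Big).
\]
Since $nd_*\le2\pi\rho$, we have $12n\bar U/\omega\le24\pi\rho\,\bar U/(\omega d_*)<\rho/400$. So the bound $\EE\le(\rho/400)^2$ persists, and $\limsup\sqrt\EE\le24\pi\rho\,\bar U/(\omega d_*)$. Lemma \ref{L-PL}(a) finishes the proof, because $144\pi<453$.
\end{proof}

Part (b) follows from (\ref{ISS}) after the linear response to the signal has been subtracted. This is done in Appendix \ref{App-B}.

\section{Demonstration by Examples}\label{S-ex}

\subsection{Example 1: one law for all group sizes}

For agents with a finite sensing range $V$, take
\[
\theta(d)=\frac\pi2\Big(1-\frac dV\Big),\qquad s(d)=d .
\]
This is (\ref{linear}) with a variable angle, and it is admissible for every $n\ge3$. Without broadcast, almost every state in $\Omega$ converges to a regular polygon with
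\[
d_*=V\Big(1-\frac2n\Big),\qquad \rho=\frac{d_*}{2\sin(\pi/n)},\qquad \omega=2\sin\frac\pi n .
\]
Each deviation angle tends to $\pi/n$, although no agent knows $n$. Indeed an agent can recover $n=2V/(V-d_*)$ from its own measurement.

For $n=5$ the attractor is a pentagon of side $0.6V$. The other critical formations are the gathered state and a pentagram of side $0.2V$, and both are unstable. They are invariant, so ``almost every'' cannot be replaced by ``every''.

\subsection{Example 2: the law of Ramirez et al.}

\begin{corollary}
Let $n\ge3$, $U_c=0$, $k_\theta,\bar d>0$ and $k_\theta\bar d<\pi-\pi/n$. Under (\ref{ramirez}), if all deviation angles are initially positive, they remain positive. Almost every such initial state converges exponentially to the rotating regular polygon of side $\bar d$.
\end{corollary}
\begin{proof}
Take $V=\bar d+\pi/(nk_\theta)$, where $\theta$ vanishes. On $[0,V)$ the function $\sin\theta(d)$ is positive and concave, so $r'>0$. The other conditions are immediate, and Theorem \ref{T1} applies.
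\end{proof}

Some restriction on the initial state is necessary. Near the distance $\bar d+2\pi/k_\theta$, the law (\ref{ramirez}) agrees with another admissible law, so the regular polygon with that side is also an attractor. Saturating the angle removes the restriction. The law $\theta(d)=\frac\pi n\big(1+\frac12\tanh(\bar d-d)\big)$, $s(d)=d$, is admissible with $V=\infty$.

\subsection{Example 3: unequal sensors}

Let the finite ranges $V_i$ be arbitrary, and take $\theta_i(d)=\frac\pi2(1-d/V_i)$ and $\sigma(r)=\tanh r$. Each agent knows only its own range, and its speed is below $1$. By Theorem \ref{T1}, from almost every state in $\Omega$ the agents settle on one common circle, in their pursuit order.

\section{Summary and discussion}

With a constant deviation angle, the circular formation is a borderline case between gathering and dispersal. With an admissible range-dependent angle it is the only attractor in $\Omega$. Each agent defines a circle through its target, the gradient of $E$ measures the disagreement between consecutive centers, and the pursuit dissipates $E$.
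\begin{itemize}
\item Without broadcast, no target is lost and the circle forms from almost every state in $\Omega$. The law need not depend on $n$.
\item Under a schedule of small imbalance, the formation is still reached from almost every state in a given compact set. Its shape is correct, and its velocity is $\frac{n_l}nU_c$, up to errors proportional to the imbalance.
\item For the laws of Theorem \ref{T3}, started near the formation, the estimates hold with absolute constants.
\end{itemize}
The constants in Theorem \ref{T2} depend on $n$, and we do not know whether its almost global conclusion holds with a threshold independent of $n$. The numerical constants in Theorem \ref{T3} have not been optimized. Collision avoidance and turning constraints are not treated here.

\appendix

\section{Proof of Lemma \ref{L-pert}}\label{App-A}

In this appendix $u^*$ is a fixed point of the set $\CC_k$ under consideration. For $k\ge1$ and $x$ near $\CC_k$, let $\psi=\arg\sum_ix_i\overline{u_i^*}$ and $z=e^{-j\psi}x-u^*$. Then $z\perp\mathcal T$ and $\|z\|=\dist(x,\CC_k)$. The phase $\psi$ is a smooth function of $x$ modulo $2\pi$, so along (\ref{pert})
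\begin{equation}\label{phase}
\dot\psi=\omega_k+O(\|z\|+\|a\|).
\end{equation}
For $k=0$ we set $\psi=0$ and $z=x$.

\subsection{Every solution ends near a critical formation}\label{A1}

Fix a small $\epsilon>0$. We show that, for $\|a\|_\infty$ small, every solution from $K$ eventually stays within $\epsilon$ of one $\CC_k$.

Choose $L>1+\max_{K\cup\CC}E$. Let $\Phi$ be the time-one map of $F$. By Lemma \ref{L-diss}, the continuous function $D=E-E\circ\Phi$ is nonnegative and vanishes only on $\CC$. Suppose that $E(x(m))\le L$ at an integer time $m$. By compactness and Gronwall's inequality, $x$ exists on $[m,m+1]$ and stays within $O(\|a\|_\infty)$ of the unperturbed solution through $x(m)$.

For a small $\mu>0$, mark the level $L$ and the levels $E(\CC_k)\pm\mu$. None of these is a critical value. For each marked level $\ell$, the map $\Phi$ sends the compact set $\{E\le\ell\}$ into $\{E<\ell\}$. So, for $\|a\|_\infty$ small, the sequence $x(m)$ never leaves $\{E\le\ell\}$ once it is there. Taking $\ell=L$ proves the compactness assertion of the lemma.

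It also follows that $E(x(m))$ eventually stays between two consecutive marked levels. If this closed band contained no critical value, $D$ would have a positive minimum on it. For $\|a\|_\infty$ small, $E(x(m))$ would then drop by a fixed amount at every step, which is impossible. Hence the band has width $2\mu$, and $D(x(m))\le2\mu+O(\|a\|_\infty)$ for all large $m$. Choose $\mu$ small, and then $\|a\|_\infty$ small. Then $x(m)$ is as close to the invariant set $\CC$ as we wish, so $\dist(x(t),\CC)\le\epsilon$ for all large $t$. By continuity, $x(t)$ stays near a single $\CC_k$.

\subsection{The unstable formations trap a null set}\label{A2}

Let $k\ne1$. Choose $\nu>0$ smaller than every positive real part of an eigenvalue of $J$. By Lemma \ref{L-lin}, $J-\nu I$ is hyperbolic and has an unstable direction. Solving Lyapunov equations on its stable and unstable subspaces gives a quadratic form $q$, positive at some $y_0$, with
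\begin{equation}\label{cone}
\ip{\nabla q(y)}{Jy}\ge2\nu q(y)+\|y\|^2 .
\end{equation}
Since $J$ vanishes on $\mathcal T$, (\ref{cone}) shows that the closed cone $\{q\ge0\}$ meets $\mathcal T$ only at $0$. Hence there is $M\ge1$ such that, for all small $\delta>0$,
\begin{equation}\label{exit}
q(y)\ge0,\ \|y\|=\delta\quad\Longrightarrow\quad \dist(u^*+y,\CC_k)\ge\delta/M .
\end{equation}

Let $\epsilon\le\delta/(3M)$ and $\|a\|_\infty\le\epsilon$. Let $Z_m$ be the closed set of states at time $m$ whose solutions stay within $\epsilon$ of $\CC_k$ for all $t\ge m$. Take two such solutions $x,x'$, let $\psi$ be the phase of $x$, and put $y=e^{-j\psi}(x'-x)$. The additive term $a$ cancels in the difference. By (\ref{phase}) and the continuity of $DF$, as long as $\|y\|\le\delta$,
\[
\|\dot y-Jy\|\le o(1)\|y\|,
\]
where $o(1)\to0$ as $\delta\to0$. Fix $\delta$ so small that (\ref{cone}) yields $\frac d{dt}q(y)\ge2\nu q(y)$ in this range.

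Suppose that $\|y(m)\|<\delta$ and $q(y(m))>0$. Then $\|y\|$ reaches $\delta$ with $q(y)>0$. At that time (\ref{exit}) gives $\dist(x',\CC_k)\ge\delta/M-\epsilon>\epsilon$, a contradiction. The cone $\{q>0\}$ is open and the phase is continuous. So, near a point of $Z_m$ with phase $\psi_1$, each line parallel to $e^{j\psi_1}y_0$ meets $Z_m$ at most once. By Fubini's theorem, $Z_m$ has measure zero.

The map $x(0)\mapsto x(m)$ is a $C^1$ diffeomorphism between open sets. Taking the union over integers $m$ and over $k\ne1$, we see that only a null set of initial states is eventually trapped near an unstable formation.

\subsection{The estimate near the stable formation}

By Sections \ref{A1} and \ref{A2}, almost every solution eventually stays within $\epsilon$ of $\CC_1$. There
\[
\dot z=F(u^*+z+e^{-j\psi}a)+e^{-j\psi}a-j\dot\psi\,(u^*+z).
\]
Project onto $\mathcal T^\perp$, identified with $X/\mathcal T$, and use (\ref{phase}). This gives
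\[
\dot z=\bar Jz+O(\|z\|^2+\|a\|).
\]
The matrix $\bar J$ is stable by Lemma \ref{L-lin}. If $\epsilon$ is small, a quadratic Lyapunov function for $\bar J$ gives $\|z\|\le C\|a\|_\infty+O(e^{-\lambda t})$, with $\lambda$ depending only on $\bar J$. Together with (\ref{phase}), this proves the lemma. \qed

\section{Proof of Theorem \ref{T3}(b)}\label{App-B}

Here $\lesssim$ and $\asymp$ involve absolute constants only, $\epsilon_0\le1$, and $U=|U_c|$. For the cubic law $g(u)=\frac12(|u|^2-j)u$ we have
\[
d_*^2=\tau\asymp n,\qquad \rho\asymp n^{3/2},\qquad \Pi(d)=\tfrac18(d^2-\tau)^2,
\]
and $Dg(u)y=(|u|^2-\frac j2)y+\frac12u^2\bar y$. Shifting $\psi$ by a constant, we take $u_i^*=d_*e^{2j\gamma i}$.

\subsection{The linear response}

\begin{lem}\label{L-corr}
Let $\sum_iw_i=0$ and $|w_i|\le U$. There are functions $\zeta_i(\psi)$ such that, with $a_i=\zeta_{i+1}-\zeta_i$,
\begin{equation}\label{corr}
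\zeta_i'=Dg(e^{j\psi}u_i^*)\,a_i+w_i,\qquad |\zeta_i|+|\zeta_i'|\lesssim U,\qquad |a_i|\lesssim U/n .
\end{equation}
\end{lem}
\begin{proof}
We look for $\zeta_i=\zeta_i^0+\xi_ie^{2j\psi}$. Put $a_i^0=\zeta_{i+1}^0-\zeta_i^0$ and $\chi_i=e^{4j\gamma i}$. The equation in (\ref{corr}) is equivalent to
\begin{align}
(\tau-\tfrac j2)a_i^0+\tfrac\tau2\chi_i\overline{(\xi_{i+1}-\xi_i)}&=-w_i,\label{h0}\\
(\tau-\tfrac j2)(\xi_{i+1}-\xi_i)+\tfrac\tau2\chi_i\overline{a_i^0}&=2j\xi_i .\notag
\end{align}
Eliminating $a_i^0$ gives
\begin{equation}\label{rec}
\xi_{i+1}=\mu\xi_i+\frac{2\tau}{3\tau^2+1}\chi_i\overline{w_i},\qquad \mu=1+\frac{8j\tau-4}{3\tau^2+1}.
\end{equation}
We have $|\mu|^2=1+(40\tau^2+8)/(3\tau^2+1)^2>1$ for each $n$, and $\mu^n\to e^{8\pi j/3}\ne1$ as $n\to\infty$. Thus $|\mu|^n\lesssim1$ and $|1-\mu^n|\gtrsim1$. So (\ref{rec}) has a unique $n$-periodic solution, with $|\xi_i|\lesssim U$ and $|\xi_{i+1}-\xi_i|\lesssim U/n$. Define $a_i^0$ by (\ref{h0}). Then $|a_i^0|\lesssim U/n$.

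It remains to check that $\sum_ia_i^0=0$. Multiply (\ref{rec}) by $\overline{\chi_i}$ and sum, to get $(e^{4j\gamma}-\mu)\sum_i\overline{\chi_i}\xi_i=0$. Since $|\mu|>1$, the sum vanishes, and so does $\sum_i\overline{\chi_i}(\xi_{i+1}-\xi_i)$. Summing (\ref{h0}) now gives $\sum_ia_i^0=0$. Taking $\zeta_1^0=0$ gives $|\zeta_i^0|\lesssim U$.
\end{proof}

\subsection{The nonlinear remainder}

For $\epsilon_0$ small, Theorem \ref{T3}(a) gives $\Gamma:=\sqrt{\EE(u)}\le\rho/400$ at all times. Let $e^{j\psi}u^*$ be the point of $\CC_1$ nearest to $u$, and let $y=u-e^{j\psi}u^*$. By Lemma \ref{L-PL}(a) and the formula for $\Pi$,
\begin{equation}\label{basic}
\|y\|\lesssim\frac{\Gamma}{\sqrt n},\qquad \|y\|\le\frac12\|u^*\|,\qquad \|u\|\asymp n,\qquad \sum_i(d_i^2-\tau)^2\le8\Gamma^2 .
\end{equation}
We need three consequences.

\begin{enumerate}
\item Since $g(u_i)=\frac12(\tau-j)u_i+\frac12(d_i^2-\tau)u_i$, the Cauchy--Schwarz inequality gives
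\begin{equation}\label{mean}
\sum_i\big|g(u_i)-\tfrac12(\tau-j)u_i\big|\lesssim n\Gamma,\qquad\text{hence}\qquad \Big|\frac1n\sum_ig(u_i)\Big|\lesssim\Gamma .
\end{equation}

\item We have $\psi=\arg S$, where $S=\sum_iu_i\overline{u_i^*}$ and $|S|\asymp n^2$. Summation by parts gives $\dot S=(e^{2j\gamma}-1)\sum_i\dot p_i\overline{u_i^*}$. Also $\frac12(e^{2j\gamma}-1)(\tau-j)=j$. By (\ref{mean}), $|\dot S-jS|\lesssim\sqrt n(\Gamma+U)$. Therefore
\[
|\dot\psi-1|\lesssim(\Gamma+U)/n^{3/2}.
\]

\item Let $\Lambda_i=Dg(u_i)-Dg(e^{j\psi}u_i^*)$. Since $|y_i|^2\le|d_i^2-\tau|+2d_*|y_i|$, its norm satisfies $\|\Lambda_i\|\lesssim|d_i^2-\tau|+d_*|y_i|$. Hence $\sum_i\|\Lambda_i\|^2\lesssim\Gamma^2$.
\end{enumerate}

Apply Lemma \ref{L-corr} to $w_i=(b_i-n_l/n)U_c$. Put $\tilde p_i=p_i-\zeta_i(\psi)$, with state $\tilde u=u-a$. By (\ref{corr}) and Taylor's formula,
\begin{gather*}
\dot{\tilde p}_i=g(\tilde u_i)+\frac{n_l}nU_c+N_i,\\
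N_i=\Lambda_ia_i+(1-\dot\psi)\zeta_i'+O\big((d_i+|a_i|)|a_i|^2\big).
\end{gather*}
The estimates above, with $|a_i|\lesssim U/n\lesssim1$, give
\begin{equation}\label{N}
\|N\|\lesssim\frac Un(\Gamma+U).
\end{equation}

Let $\tilde\Gamma=\sqrt{\EE(\tilde u)}$. By (\ref{fourier}), $\sqrt Q$ is a seminorm and $Q(a)\le\frac\tau2\|a\|^2\lesssim U^2$. By (\ref{basic}), $\sum_i(|\tilde u_i|^2-d_i^2)^2\lesssim U^2$. Hence $|\tilde\Gamma-\Gamma|\lesssim U$. In particular $\tilde\Gamma\le\rho/350$ when $\epsilon_0$ is small. So (\ref{ISS}) applies to $\tilde p$, and with (\ref{N}) it gives
\[
\frac d{dt}\tilde\Gamma^2\le-\frac{\tilde\Gamma^2}{576\,n}+C\frac{U^2}{n^2}\big(\tilde\Gamma^2+U^2\big).
\]
Since $U^2\le\epsilon_0^2n$, for small $\epsilon_0$ we conclude that
\[
\limsup_{t\to\infty}\tilde\Gamma\lesssim U^2/\sqrt n,\qquad \limsup_{t\to\infty}\Gamma\lesssim U .
\]

Let $c$ be the centroid of $\tilde p$. It lies within $O(U)$ of the centroid of $p$, so Lemma \ref{L-PL}(a) gives the estimate for the positions. Finally, $\|\tilde u\|\lesssim n$, so (\ref{mean}) holds for $\tilde u$ with $\tilde\Gamma$ in place of $\Gamma$. Thus
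\[
\Big|\dot c-\frac{n_l}nU_c\Big|\lesssim\tilde\Gamma+\frac{\|N\|}{\sqrt n},
\]
and the $\limsup$ of the right side is $\lesssim U^2/\sqrt n$. \qed

\end{document}
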